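# Measures of Deviation and Nonparametric Tests of Regression under Randomized Replication\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $r(x)=\mathbb E(Y|X=x)$ be observed with sub-Gaussian errors of known scale $\sigma$. Suppose that the statistician may draw the $n$ design points at random, with repetitions, before seeing any response. We show that the quadratic deviation of a bounded $r$ from any bounded estimate can then be measured up to a constant factor and an error of order $\log n/\sqrt n$, with no smoothness. This gives honest confidence balls with no limit on the range of adaptation. For testing $r=r_0$ against $s$-Hölder departures on $[0,1]^d$ of $L_2$ norm at least $\lambda\sigma\frac{d}{2s+d}\log n/\sqrt n$, with Gaussian errors, the minimax type II error over all such designs and all level $\alpha$ tests tends to $(1-\alpha)e^{-\lambda^2}$. Monotonicity and convexity on $[0,1]$ can be tested against all bounded alternatives at $L_2$ distance of order $(\log n)^{3/2}/\sqrt n$, which is optimal up to a factor $\log\log n$. Finally, consider uniform bands that are honest over a Hölder ball on $[0,1]$. In their mean width at smoother functions, $\log n$ can be replaced by $\log\log n$, and by nothing smaller.

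\**Key words and phrases*: global measure of deviation, randomized design, replication, minimax tests, specification, significance, monotonicity, convexity, adaptive confidence sets.

## 1 Introduction

We observe pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, where $Y_i$ is a noisy measurement of an unknown regression function $r$ at $X_i\in[0,1]^d$. Inference on the whole of $r$ usually rests on a maximal or a quadratic deviation, as in Bickel and Rosenblatt (1973), Johnston (1982) and Härdle and Mammen (1993). Diack (1999) studies both deviations for kernel estimates of $r$ and its derivatives. He derives confidence bands and tests of specification, significance, monotonicity and convexity, and compares local powers.

The limits of such procedures over functions of smoothness $s$ are well known.

- A specified curve can be tested at $L_2$ distance $n^{-2s/(4s+d)}$ and no closer. See Ermakov (1990), Ingster (1993) and, for regression with $s>d/4$, Guerre and Lavergne (2002).
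- Testing monotonicity or convexity of a smooth curve is as hard as estimating it: the rate is $n^{-s/(2s+1)}$ up to logarithms (Juditsky and Nemirovski 2002).
- An honest confidence ball cannot shrink faster than the testing rate, so adaptation stops at smoothness $2s$. See Li (1989), Cai and Low (2006) and Robins and van der Vaart (2006).
- An honest band on $[0,1]$ has width of order at least $(\log n/n)^{s/(2s+1)}$, even on average and at very smooth functions. See Low (1997), Genovese and Wasserman (2008) and Cai, Low and Ma (2014).

These bounds concern white noise, regular grids or independent design points. When the design measure is optimized for a given lack-of-fit test, the uniform measure is maximin (Wiens 1991, Biedermann and Dette 2001).

In this paper we show that all four bounds can be passed by a randomized design drawn before the experiment. In the first three problems the gain is a power of $n$, and the rates become parametric up to logarithms. We also prove lower bounds for all such designs. For the test of a specified curve we obtain the exact limit of the minimax power.

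The main device is unequal replication. Let $g$ be a given function and $v=r-g$. Draw independent uniform sites $\xi_1,\xi_2,\dots$ and measure the response at $\xi_i$ a number of times of order $M\log n/i$. This is enough to decide, approximately, whether $v^2(\xi_i)\ge i/M$. Moreover,

$$\sum_{i\ge1}\mathbb P\{v^2(\xi_i)\ge i/M\}=\int\lfloor Mv^2(x)\rfloor\,dx. \tag{1}$$

So the number of sites with a significant deviation measures $M\int v^2$. The cost is of order $M\log^2n$ observations. No smoothing is involved.

The idea of dividing an effort between many rough measurements and a few precise ones is due to Levin (1987). It is used for $L_p$ testing from exact function values by Berman, Raskhodnikova and Yaroslavtsev (2014). Our shape tests compare a point with its dyadic neighbours, as do the noiseless testers of Ergün et al. (2000), Parnas, Ron and Rubinfeld (2003) and Belovs, Blais and Bommireddi (2020). Our lower bounds build on the sparse mixtures of Ingster (1997). Waite and Woods (2022) use random designs for robust prediction, and Malloy and Nowak (2014) reduce a logarithmic factor in sparse recovery by sequential sampling. To our knowledge, the rates below for randomized designs are new.

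The results require control of the design, so they apply to experiments and simulations rather than to observational data. All probabilities include the draw of the design.

Section 2 treats quadratic and uniform confidence sets. Section 3 gives the tests and their power. The proofs are in Section 4.

## 2 Quadratic and uniform confidence bands

We write $\|\cdot\|$ for the norm of $L_2([0,1]^d)$, and fix $\alpha\in(0,1)$.

**Assumption on the design:**

$(A1)$ The vector $(X_1,\dots,X_n)$ is drawn, before any response, from a law chosen by the statistician. Its points may be dependent and may coincide. A procedure may use the random numbers behind the design, and may ignore some observations.

The word *design* always refers to $(A1)$.

**Assumptions on the observable $Y$:**

$(A2)$ Given the design, the $Y_i$ are independent and the law of $Y_i$ depends only on $X_i$. For a known $\sigma>0$ and all $x$ and $u$,
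$$\mathbb E\big(e^{u(Y-r(x))}\mid X=x\big)\le e^{u^2\sigma^2/2}.$$

$(A2')$ In addition, the errors are $N(0,\sigma^2)$.

Our procedures need only $(A2)$. The lower bounds are proved under $(A2')$.

**Assumptions on the regression function $r$:**

Let $L>0$ be known, and let $\Sigma(0,L)$ be the set of Borel functions bounded by $L$ in absolute value. For $s>0$, $\Sigma(s,L)$ is the Hölder ball: all derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, and those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $L$.

**The harmonic design**

A *probe* of size $Q$ is a random set $\xi$ of at most $Q$ points, together with a measurable score $V(\xi,y)\ge0$ defined for functions $y$ on $\xi$. The score must satisfy
$$|V(\xi,y)-V(\xi,y')|\le\max_{t\in\xi}|y(t)-y'(t)|.$$
Put $D^2=\mathbb E\,V(\xi,r)^2$. In the *basic probe*, $\xi$ is one uniform point and $V=|y(\xi)-g(\xi)|$, so that $D=\|r-g\|$.

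For $0<\eta\le1/2$ define

$$M=\frac{\eta^2n}{(1+4L^2+8\sigma^2)\,Q\log^2n},\qquad m=\lceil4L^2M\rceil,\qquad w_i=\Big\lceil\frac{4\sigma^2M\log n}{\eta^2\,i}\Big\rceil. \tag{2}$$

Draw independent probes $\xi_1,\dots,\xi_m$ and take $w_i$ observations at each point of $\xi_i$. Let $\bar Y_i$ be the vector of their means, and set

$$S=\#\{i\le m:\ V(\xi_i,\bar Y_i)^2\ge i/M\}. \tag{3}$$

**Theorem 1.** *Suppose that $(A2)$ holds, $n\ge3$, $M\ge1$ and $V(\xi,r)\le2L$. The harmonic design uses at most $n$ observations. For every $z>0$, with probability at least $1-2z^{-2}-2/n$,*

$$(1-\eta)(\sqrt S-z)\le\sqrt M\,D\le(1+\eta)(\sqrt S+z+1). \tag{4}$$

*Moreover,*

$$\mathbb P(S=0)\le 2/n+\exp\{1-MD^2/(1+\eta)^2\}, \tag{5}$$

*and $\mathbb P(S>0)\le2/n$ if $D=0$.*

Diack (1999) remarks on the difficulty of turning his quadratic limit law into an explicit band. The count $S$ gives an explicit confidence ball around any bounded estimate.

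**Corollary 2.** *Assume $(A2)$ and $1/\log n\le\eta\le1/2$. Let $\hat r\in\Sigma(0,L)$ be any estimate computed from $n-\lfloor\eta n\rfloor$ observations. The other observations yield a radius $\hat R$ such that, for large $n$ and every $r\in\Sigma(0,L)$, with probability at least $1-\alpha$,*

$$\|\hat r-r\|\le\hat R\le(1+4\eta)\|\hat r-r\|+C\eta^{-3/2}\,\frac{\log n}{\sqrt n}.$$

*The constant $C$ depends only on $\alpha,\sigma,L$.*

This ball is honest over all functions bounded by $L$. For fixed $\eta$ it inherits every rate $n^{-s/(2s+d)}$ that $\hat r$ attains, however large $s$ is. Section 3.2 shows that the order $\log n/\sqrt n$ cannot be improved.

We turn to uniform bands for $r^{(p)}$ on $[0,1]$. A band is *honest* if its probability of containing the whole graph of $r^{(p)}$ is at least $1-\alpha-o(1)$, uniformly over $\Sigma(s,L)$. We write $W_n(x)$ for its width at $x$.

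**Theorem 3.** *Let $d=1$, let $0\le p<s$ with $p$ an integer, and put $q=(s-p)/(2s+1)$.*

(1) *Under $(A2)$ there are a design and a band whose coverage tends to one uniformly over $\Sigma(s,L)$ and which have the following property. For every $s'>s$ and $L'>0$, for large $n$ and all $r\in\Sigma(s,L)\cap\Sigma(s',L')$,*
$$\sup_x\mathbb E\,W_n(x)\le C(\log\log n/n)^q.$$

(2) *Under $(A2')$ there is $c>0$ such that every design and every honest band satisfy, at $r=0$,*
$$\liminf_n\mathbb P\Big\{\int_0^1W_n\ge c(\log\log n/n)^q\Big\}\ge1-\alpha.$$

(3) *If the design points are independent, in particular if they are fixed, part (2) holds with $\log n$ in place of $\log\log n$.*

Part (3) is the regression form of the bound of Cai, Low and Ma (2014). We include it to show that the gain in part (1) requires dependent design points. Part (1) bounds the expected width at each point, and hence the mean width. It makes no claim about the largest width.

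## 3 Application to nonparametric tests

### 3.1 Hypotheses and test statistics

**Specification test:**

Let the null hypothesis be $r\in\mathcal H$, where $\mathcal H\subset\Sigma(0,L)$. Assume that half of the sample gives a fit $\hat g\in\mathcal H$ with

$$\sup_{r\in\mathcal H}\mathbb P\{\|\hat g-r\|>\log n/\sqrt n\}\to0. \tag{6}$$

Any parametric model with a uniformly root-$n$ consistent fit qualifies. On the other half, run the harmonic design with the basic probe, $g=\hat g$ and $\eta=1/2$. Reject when $\sqrt S>2+2/\sqrt\alpha$.

**Significance test:**

For the hypothesis $r=r_0$ we tune the allocation more finely. Fix $s\ge0$ and $\eta>0$, and put $\kappa=d/(2s+d)$ and $\ell=\lceil\log\log n\rceil$. Replace (2) by

$$M=\frac{n}{(1+\eta)^4(\kappa\sigma\log n)^2},\qquad m=\lceil\ell M^\kappa\rceil,\qquad w_i=\Big\lceil\frac{(1+\eta)^2\sigma^2t_i^2}{\epsilon_i^2}\Big\rceil.$$

Here $t_i^2=2(1+\eta)\log\max(i,\ell)$, while $\epsilon_i^2=1/(\ell M)$ for $i\le\ell$ and $\epsilon_i^2=i/M$ for $i>\ell$. The sites $\xi_i$ are independent and uniform. We reject when

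$$T_n=\max_{i\le m}\frac{\sqrt{w_i}\,|\bar Y_i-r_0(\xi_i)|}{\sigma t_i}>1.$$

**Monotonicity test:**

Let $d=1$ and let $\mathcal C_1$ be the set of nondecreasing functions on $[0,1]$. Put $J=\lceil\log_2n\rceil$ and

$$\xi(x)=\{x\}\cup\bigcup_{j=0}^J\{t\in2^{-j}\mathbb Z\cap[0,1]:\ |t-x|\le6\cdot2^{-j}\}. \tag{7}$$

The probe is $\xi(x)$ with $x$ uniform, so we may take $Q=13J+14$. Its score is

$$V(\xi,y)=\min_{g\in\mathcal C_k}\max_{t\in\xi}|y(t)-g(t)| \tag{8}$$

with $k=1$. Run the harmonic design (2) with $\eta=1/2$, and reject when $S>0$.

**Convexity test:**

Let $\mathcal C_2$ be the set of convex functions on $[0,1]$. We use the same design and the same rule, with $k=2$ in (8).

### 3.2 Asymptotic power

**Corollary 4.** *Assume $(A2)$ and (6). For large $n$ the specification test has level $\alpha$. It has power at least $1-\alpha$ at every $r\in\Sigma(0,L)$ whose $L_2$ distance from $\mathcal H$ exceeds $C\log n/\sqrt n$, where $C=C(\alpha,\sigma,L)$.*

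For a simple hypothesis we can find the best power exactly. Let $\beta_n(\rho)$ be the infimum, over all designs and all level $\alpha$ tests of $r=r_0$, of the largest type II error on
$$\{r:\ r-r_0\in\Sigma(s,L),\ \|r-r_0\|\ge\rho\}.$$

**Theorem 5.** *Assume $(A2')$. For all $s\ge0$, $d\ge1$ and $\lambda>0$,*

$$\beta_n\Big(\lambda\,\sigma\,\frac{d}{2s+d}\,\frac{\log n}{\sqrt n}\Big)\longrightarrow(1-\alpha)\,e^{-\lambda^2}.$$

*Under $(A2)$ alone, the size of the test $T_n>1$ tends to zero, and its type II error on these alternatives is at most $\exp\{-\lambda^2/(1+\eta)^4\}+o(1)$.*

Smoothness and dimension thus affect only a constant. Diack (1999) finds the quadratic statistic more powerful than the maximal one for large samples. Once the design is optimized, a maximal deviation is asymptotically minimax even for quadratic separation.

Theorem 5 also shows that Corollary 2 is sharp when $\alpha<1/2$. Take a ball with coverage $1-\alpha$ over $\Sigma(s,L)$. Suppose that at $r=0$, with probability $1-\alpha$, it contains $0$ and has radius at most $\rho_n'=o(\log n/\sqrt n)$. The test that accepts $r=0$ on this event has both errors at most $\alpha$, for every $\lambda$ and large $n$. Letting $\lambda\to0$ gives the contradiction $1-\alpha\le\alpha$.

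**Theorem 6.** *Let $d=1$ and $k\in\{1,2\}$.*

(1) *Under $(A2)$ and for large $n$, the test based on (8) has size at most $2/n$ over all of $\mathcal C_k$. If $r\in\Sigma(0,L)$ is at $L_2$ distance $\rho$ from $\mathcal C_k$, its type II error is at most*
$$2/n+\exp\{2-c\,n\rho^2/\log^3n\},\qquad c=c(\sigma,L)>0.$$

(2) *Assume $(A2')$, let $s\ge0$, and put*
$$\rho_n=\lambda\,\frac{(\log n)^{3/2}}{\sqrt n\,\log\log n}.$$
*Consider any design and any test of $\mathcal C_k\cap\Sigma(s,L)$ against the functions of $\Sigma(s,L)$ at distance at least $\rho_n$ from $\mathcal C_k$. The sum of the two maximal errors is at least $1-C\lambda^2-o(1)$, where $C$ does not depend on $\lambda$.*

So shape can be tested at a nearly parametric rate, although it remains strictly harder than a simple hypothesis. The two bounds determine the power of $\log n$. They differ by a factor $\log\log n$, and we do not close this gap.

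## 4 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Under $(A2)$, each one-sided tail at $t$ of the error in a mean of $w$ replicates is at most

$$\exp(-wt^2/2\sigma^2). \tag{9}$$

In the lower bounds we choose a prior that does not depend on the realized design, and then condition on the design and on all auxiliary randomness. Under $(A2')$, adding a function $v$ to $r$ gives a likelihood ratio $\Lambda$ with

$$\log\Lambda\sim N(-b/2,b),\qquad\mathbb E\Lambda^\beta=e^{\beta(\beta-1)b/2},\qquad b=\sigma^{-2}\sum_iv(X_i)^2. \tag{10}$$

We use three standard facts.

- The quantity $1+\chi^2(P',P)=\int(dP')^2/dP$ is jointly convex and multiplies over products.
- The total variation distance tends to zero if $\chi^2$ does. For product measures, it also does if the sum of the squared Hellinger distances tends to zero.
- A sum of disjoint smooth bumps $a\phi((x-x_j)/h)$, with $h\le1$, lies in $\Sigma(s,Cah^{-s})$.

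### 4.1 Proof of Theorem 1 and of Corollaries 2 and 4

We have $m\le(1+4L^2)M\le n$, so $\sum_{i\le m}1/i\le2\log n$. Hence
$$Q\sum_iw_i\le QM\{1+4L^2+8\sigma^2\eta^{-2}\log^2n\}\le n.$$

By (9), each coordinate of $\bar Y_i$ is within $\eta\sqrt{i/M}$ of its mean, except with probability $2n^{-2}$. There are at most $n$ coordinates in all. So with probability at least $1-2/n$,
$$S_-\le S\le S_+,\qquad S_\pm=\#\{i\le m:\ V(\xi_i,r)\ge(1\mp\eta)\sqrt{i/M}\}.$$

Each $S_\pm$ is a sum of independent indicators. Summing as in (1), and using $MV^2\le m$, we get
$$\mathbb ES_+\le\frac{MD^2}{(1-\eta)^2},\qquad\mathbb ES_-\ge\frac{MD^2}{(1+\eta)^2}-1.$$
Since $\operatorname{Var}S_\pm\le\mathbb ES_\pm$, Chebyshev's inequality gives
$$\mathbb P\{|\sqrt{S_\pm}-\sqrt{\mathbb ES_\pm}|>z\}\le z^{-2}.$$
This proves (4). The bound (5) follows from $\mathbb P(S_-=0)\le e^{-\mathbb ES_-}$. If $D=0$, then $S_+=0$ almost surely.

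For Corollary 2, condition on $\hat r$. Apply the theorem to $\lfloor\eta n\rfloor$ observations with the basic probe, $g=\hat r$ and $z=2/\sqrt\alpha$. Take
$$\hat R=(1+\eta)(\sqrt S+z+1)/\sqrt M.$$
The claim follows from (4), because $M\ge c\eta^3n/\log^2n$ and $(1+\eta)/(1-\eta)\le1+4\eta$.

For Corollary 4, condition on $\hat g$ and use the same $z$. Under the null hypothesis, (6) gives $\sqrt MD\le1$ with probability tending to one, and (4) then gives $\sqrt S\le2+z$. Under the alternative, $D$ is at least the distance from $r$ to $\mathcal H$. By (4), the test rejects once $\sqrt MD>\frac32(2z+3)$. ■

### 4.2 Proof of Theorem 3

- **The design**

Let $N=\lceil(n/\ell)^{1/(2s+1)}\rceil$, $h=1/N$ and $x_j=jh$ for $0\le j\le N$. Put $N'=\lceil N/\log^2n\rceil$. Divide the observations into three equal parts, and spread each part equally over its sites.

The first part is taken at all the $x_j$, with $w$ replicates each and means $\bar Y_j$. Put $\tau=\sigma/\sqrt w$, so that $\tau\sqrt\ell\asymp h^s$.

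The second part is taken on the grid of step $1/N'$. Let $\mu$ be the local Lagrange interpolant of degree $\lceil s\rceil$ of its means, truncated to $[-L,L]$.

The third part is taken at the points $x_j$, $j\in A$, where $A$ is a uniformly random set of $N'$ indices. Call its means $Y_j^*$.

Every mean in the last two parts uses at least $cw\log^2n$ replicates. By (9), all their errors are at most $C\tau/\sqrt{\log n}$ on an event $E$ of probability at least $1-1/n$.

- **Coverage**

Put $\hat\ell=\ell$ if $|Y_j^*-\mu(x_j)|\le2\tau$ for all $j\in A$, and $\hat\ell=\log n$ otherwise. Let
$$\Delta_j=|\bar Y_j-\mu(x_j)|+3\tau\sqrt{\hat\ell}.$$
We claim that, with probability tending to one uniformly in $r$,

$$|r(x_j)-\mu(x_j)|\le\Delta_j\quad\text{for all }j. \tag{11}$$

By (9) we may assume that $|\bar Y_j-r(x_j)|\le3\tau\sqrt{\log n}$ for all $j$. This settles the case $\hat\ell=\log n$.

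When $\hat\ell=\ell$, (11) can fail only on the set
$$\mathcal B=\{j:|r(x_j)-\mu(x_j)|>3\tau\}.$$
This set is independent of $A$ and of the $\bar Y_j$, and we condition on it. If $|\mathcal B|\le\log^3n$, the probability of a failure is at most $2e^{-9\ell/2}\log^3n\to0$. If $|\mathcal B|>\log^3n$, then $A$ meets $\mathcal B$ except with probability $\exp\{-N'|\mathcal B|/(N+1)\}\to0$. On $E$ this forces $\hat\ell=\log n$. The claim follows.

Let $\Pi_x$ be Lagrange interpolation at the $\lceil s\rceil$ grid points nearest to $x$. It reproduces the Taylor polynomial of $r$ at $x$ of degree $\lceil s\rceil-1$. So for $r\in\Sigma(s,L)$, (11) implies, for all $x$,
$$|r^{(p)}(x)-(\Pi_x\mu)^{(p)}(x)|\le C_sh^{-p}\Big(Lh^s+\sum_j\Delta_j\Big),$$
where the sum runs over the nodes of $\Pi_x$. This inequality defines the band.

- **Width**

Let also $r\in\Sigma(s',L')$, and put $s''=\min(s',\lceil s\rceil+1)>s$. On $E$,
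$$\sup|\mu-r|\le C(h\log^2n)^{s''}+C\tau/\sqrt{\log n}=o(\tau),$$
and hence $\hat\ell=\ell$. Therefore $\mathbb E\Delta_j\le C\tau\sqrt\ell$, and the expected width is at most $Ch^{s-p}$. This proves part (1).

- **Two priors**

We now choose $N$ afresh and split $[0,1]$ into $N$ cells of length $h=1/N$. Fix a smooth $\phi\ne0$ supported in $(0,1)$, with $|\phi|\le1$. A bump on a cell is $a\phi((x-x_j)/h)$ with $a=ch^s$, where $c$ is so small that every sum of bumps lies in $\Sigma(s,L)$.

Put $b=na^2/(N\sigma^2)$. A bump on a cell with $n_j$ design points has parameter $b_j\le bNn_j/n$ in (10). The prior puts a bump on each *eligible* cell independently, with probability $\pi$.

For part (2), choose $N$ so that $b\sim\frac14\log\log n$. All cells are eligible and $\pi=\sqrt{\log n}/N$. At most $2bN/\log N$ cells have $b_j>\frac12\log N$, so the probability that any of them receives a bump tends to zero. On the other cells, the mixture has $\chi^2\le\exp(N^{3/2}\pi^2)-1\to0$ with respect to $r=0$.

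For part (3), choose $N$ so that $b\sim\frac18\log N$, and let $\pi=N^{-3/4}$. The eligible cells are those with $\mathbb En_j\le2n/N$. By Chernoff's bound, all of them have $n_j\le3n/N$ with probability tending to one. On this event $\chi^2\le\exp(N\pi^2e^{3b})-1\to0$.

In both cases the mixture is within $o(1)$ of the law under $r=0$ in total variation, and $N\pi e^{-3b/2}\to\infty$. Also, with probability tending to one, at least $N/2$ eligible cells have $b_j\le3b$.

- **Posterior coverage**

Call such a cell *ambiguous* if its likelihood ratio lies in $[e^{-3b/2},1/\pi]$. Under $r=0$ this happens independently, with probability at least $\frac12-\pi$. So with probability tending to one there are at least $N/5$ ambiguous cells. The same then holds under the mixture.

The cells are independent a posteriori. On an ambiguous cell, both options (bump and no bump) have posterior probability at least $\frac12\pi e^{-3b/2}$.

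Call a cell *wide* if the band contains, on that cell, the $p$-th derivatives of both options. If fewer than $N/10$ cells are wide, the band excludes an option on at least $N/10$ ambiguous cells. Its posterior coverage is then at most $\exp(-N\pi e^{-3b/2}/20)\to0$.

Honesty therefore forces at least $N/10$ wide cells with probability at least $1-\alpha-o(1)$, under the mixture and hence under $r=0$. On this event
$$\int W_n\ge\tfrac1{10}ah^{-p}\int|\phi^{(p)}|\ge ch^{s-p}.$$
Since $h^{2s+1}\asymp b/n$, parts (2) and (3) follow. ■

### 4.3 Proof of Theorem 5

We may take $r_0=0$. Put $\rho=\lambda\kappa\sigma\log n/\sqrt n$.

- **Sample size and level**

We have $\sum_{\ell<i\le m}2i^{-1}\log i\le\log^2m\sim\kappa^2\log^2n$. Therefore
$$\sum_iw_i\le m+O(M\ell^2\log\ell)+(1+\eta)^3\sigma^2M\log^2m=\frac{n+o(n)}{1+\eta}.$$
By (9), the size is at most $2\ell^{-\eta}+2\sum_{i>\ell}i^{-1-\eta}$, which tends to zero.

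- **Power**

If $|r(\xi_i)|\ge\epsilon_i$, site $i$ causes rejection except with probability $e^{-\eta^2t_i^2/2}\le\ell^{-\eta^2}$. Distinguishing the cases $Mr^2<1/\ell$, $1/\ell\le Mr^2\le\ell$ and $Mr^2>\ell$, we find
$$\#\{i\le m:\epsilon_i\le|r(x)|\}\ge(1-1/\ell)\min\{Mr^2(x),m\}-1/\ell.$$
The sites are independent, so the type II error is at most

$$\exp\Big\{-(1-o(1))\int\min(Mr^2,m)+o(1)\Big\}. \tag{12}$$

Put $a=\sqrt{m/M}$. If $\sup|r|\le a$, the integral equals $M\|r\|^2\ge\lambda^2/(1+\eta)^4$. For $s=0$ and large $n$ this is always the case.

Otherwise $s>0$, $a\to0$, and $|r(x_0)|>a$ for some $x_0$. Take a cube in $[0,1]^d$ of side $ca^{1/s}$ that contains $x_0$. For small $c$, the function $r$ is within $a/4$ of its Taylor polynomial at $x_0$ on this cube. By Markov's inequality for derivatives, a polynomial of bounded degree exceeds half of its maximum modulus on a fixed fraction of a cube. Thus $|r|\ge a/4$ on a set of measure at least $ca^{d/s}$. The integral in (12) is then at least
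$$cma^{d/s}=c\,(m/M^\kappa)^{(2s+d)/2s}\ge c\ell\to\infty.$$

This proves the assertion about $T_n$. Add an independent rejection with probability $\alpha-o(1)$, and let $\eta\to0$. We obtain $\limsup\beta_n(\rho)\le(1-\alpha)e^{-\lambda^2}$.

- **A family of priors**

Fix $0<\eta<\kappa/2$. Split $[0,1]^d$ into cubic cells of side $h=1/\lceil n^{1/(2s+d)}\rceil$. Their number is of order $n^\kappa$. Take a smooth $\phi$ supported in $(0,1)^d$, with $0\le\phi\le1$ and $(1+\eta)\int\phi^2>1$. For $t\in[\eta,\kappa-\eta]$ put
$$\pi=n^{-t},\qquad a^2=(1+\eta)\rho^2/\pi.$$

The prior of index $t$ places the bump $a\phi((x-x_j)/h)$ on each cell independently, with probability $\pi$. Since $a=o(h^s)$, all these functions lie in $\Sigma(s,L)$ for large $n$. The expected number of bumps is at least $cn^\eta$. So $\|r\|\ge\rho$ with probability tending to one, uniformly in $t$.

- **Cells with few observations**

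Call a cell *heavy* if its number $n_j$ of design points is at least
$$w(t)=\frac{2(1-\eta)\sigma^2\log(1/\pi)}{a^2}=K\,t\,n^{-t},\qquad K=\frac{2(1-\eta)\sigma^2\log n}{(1+\eta)\rho^2}.$$
Any other cell has $b_j\le2(1-\eta)\log(1/\pi)$.

For $y\ge-1$ and $1\le\beta\le2$ we have $(\sqrt{1+y}-1)^2\le\min(|y|,y^2)\le|y|^\beta$. So on cell $j$ the squared Hellinger distance between the mixture and the null law is at most $\pi^\beta\,\mathbb E|\Lambda_j-1|^\beta$.

On a cell that is not heavy, apply (10) with $\beta=2$ if $b_j\le1$, and with $\beta=1+\eta$ otherwise. The bounds are respectively $2\pi^2b_j$ and
$$2\pi^{1+\eta}e^{\eta(1+\eta)b_j/2}\le2\pi^{1+\eta^3}.$$
Both are at most $2\pi^{1+\eta^3}b_j$. Since $\pi\sum_jb_j\le\pi na^2/\sigma^2=O(\log^2n)$, their sum tends to zero, uniformly in $t$ and in the design.

Let $N(t)$ be the number of heavy cells. With probability $(1-\pi)^{N(t)}$ none of them carries a bump. Suppose that, given the design, a test accepts with probability $p_0$ under $r=0$. Under the prior of index $t$ it then accepts with probability at least

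$$p_0\exp\{-n^{-t}N(t)/(1-n^{-\eta})\}-o(1). \tag{13}$$

- **Counting the heavy cells**

Since $-w'(t)\ge(\log n-1/\eta)\,w(t)$, every design satisfies
$$\int_\eta^{\kappa-\eta}t\,n^{-t}N(t)\,dt=\frac1K\sum_j\int_\eta^{\kappa-\eta}w(t)1_{\{w(t)\le n_j\}}\,dt\le\frac{n}{K(\log n-1/\eta)}.$$
The right side tends to $(1+\eta)\lambda^2\kappa^2/\{2(1-\eta)\}$.

Average (13) over $t\in[\eta,\kappa-\eta]$ with the probability density $2t/\{\kappa(\kappa-2\eta)\}$, and apply Jensen's inequality. Then integrate over the design, using $\mathbb Ep_0\ge1-\alpha$. This gives
$$\liminf\beta_n(\rho)\ge(1-\alpha)\exp\Big\{-\lambda^2\frac{(1+\eta)\kappa}{(1-\eta)(\kappa-2\eta)}\Big\}.$$
Let $\eta\to0$. ■

### 4.4 Proof of Theorem 6

The upper bound rests on the following inequality.

**Lemma 7.** *Let $r\in\Sigma(0,L)$, and let $D$ correspond to the probe (7)–(8). There is $g\in\mathcal C_k$ with*
$$\|r-g\|\le26D+66L/\sqrt n.$$

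**Proof.** Call the multiples of $2^{-J}$ in $[0,1]$ *grid points*. For a grid point $x$, define $P_x$ as in (7) with $4$ in place of $6$. Let $V_x$ be the score (8) of $r$ on $P_x$. It is attained by a piecewise linear $g_x\in\mathcal C_k$, and $V_x\le L$.

Any grid points $x<y$ admit $t,t'\in P_x\cap P_y$ with

$$x\le t<t'\le y,\qquad t-x\le t'-t. \tag{14}$$

If $x$ and $y$ are adjacent, take $t=x$ and $t'=y$. Otherwise choose $j\le J$ with $(y-x)/4<2^{-j}\le(y-x)/2$, and take the first two multiples of $2^{-j}$ in $[x,y]$.

We first find $g\in\mathcal C_k$ such that

$$|g(x)-r(x)|\le4V_x\quad\text{at all grid points}. \tag{15}$$

For $k=1$, (14) gives $r(x)-2V_x\le r(t)\le r(y)+2V_y$. So we can take $g(y)=\max_{x\le y}\{r(x)-2V_x\}$.

For $k=2$, let $l_y$ be a supporting line of $g_y$ at $y$. Let $x<y$, and put $u=g_x-l_y$ and $e=V_x+V_y$. The function $g_y-l_y$ is nonnegative and nonincreasing on $[0,y]$, and $u$ is within $e$ of it at $t$ and $t'$. Hence $u(t)\ge-e$ and $u(t)-u(t')\ge-2e$. By convexity of $u$ and (14),
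$$u(x)\ge u(t)+\frac{t-x}{t'-t}\{u(t)-u(t')\}\ge-3e.$$
Thus $l_y(x)-3V_y\le r(x)+4V_x$. The same holds for $x>y$ by symmetry, and trivially for $x=y$. Since also $l_y(y)\ge r(y)-V_y$, the convex function $g=\max_y(l_y-3V_y)$ satisfies (15).

In both cases, replace $g$ by its linear interpolant on the grid $x_i=i2^{-J}$. Then $|g|\le5L$, and the increments $\delta_i=|g(x_{i+1})-g(x_i)|$ have sum at most $20L$.

Let $x\in[x_i,x_{i+1}]$ with $i\ge1$. Write $V=V(\xi(x),r)$, and let $f\in\mathcal C_k$ attain this score. The set $\xi(x)$ contains $P_y$ for $y=x_{i-1},x_i,x_{i+1}$. So $|f-g|\le5V$ at these three points. Since $f$ is monotone or convex,
$$|f(x)-f(x_i)|\le|f(x_{i+1})-f(x_i)|+|f(x_i)-f(x_{i-1})|\le\delta_i+\delta_{i-1}+20V.$$
It follows that $|r(x)-g(x)|\le26V+2\delta_i+\delta_{i-1}$. On $[0,x_1]$ we have $|r-g|\le6L$. Take $L_2$ norms and use $2^J\ge n$. ■

If $r\in\mathcal C_k$, the score vanishes identically. Also $M\asymp n/\log^3n$. Part (1) of the theorem now follows from Theorem 1 and Lemma 7.

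For part (2) we must bound the number of scales over which a group of design points can be spread. For a dyadic interval $I$, let $n_I$ be its number of design points and $\bar X_I$ their mean. Put
$$v_I=|I|^{-2}\sum_{X_i\in I}(X_i-\bar X_I)^2\le n_I.$$

**Lemma 8.** *Let $B$ be a dyadic interval and $R\ge1$. The sum of $v_I$ over the dyadic intervals $I\subset B$ with $n_I\ge n_B/R$ is at most $2n_B(1+\log_2R)$.*

**Proof.** We may assume $n_B>0$. It suffices to treat the finite tree formed by those of the intervals that have bounded depth. Let $\Gamma$ be the sum over this tree. If $I'$ and $I''$ are the halves of $I$, the analysis of variance identity gives
$$v_I\le\tfrac14(v_{I'}+v_{I''})+\min(n_{I'},n_{I''}).$$

The halves that fall outside the tree are disjoint, so their values of $v$ add up to at most $n_B$. Passing to the less populated half at least halves the count. So a design point lies in the less populated half of at most $1+\log_2R$ intervals of the tree. Summing over the tree,
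$$\Gamma\le\tfrac14(\Gamma+n_B)+n_B(1+\log_2R),$$
which gives the claim. ■

- **The priors**

Let $\phi_0$ be smooth and supported in $(0,1)$, with $0\le\phi_0\le1$ and $\phi_0=1$ on $[\frac14,\frac34]$. Put $K=2\sup|\phi_0^{(k)}|$. Let $\phi_1$ be smooth and supported in $[\frac14,\frac34]$, with $|\phi_1|\le1$ and $\min\phi_1^{(k)}<-K$. The $k$-th derivative of $Ku^k/k!+\phi_1(u)$ is negative on an interval. So this function is at some distance $\gamma>0$ from $\mathcal C_k$ in $L_2[\frac14,\frac34]$.

Put $\eta=1/(10s+30)$ and $\delta=(\log n)^{-3}$. Split $[0,1]$ into dyadic *blocks* of length $H\asymp n^{-4\eta}$. Let $h$ and $\pi$ range over the powers of two with
$$n^{-5\eta}\le h\le H,\qquad n^{-7\eta/2}\le\pi\le n^{-3\eta}.$$
The number of pairs $(h,\pi)$ is of order $\log^2n$. For each pair define $a>0$ by

$$\pi\delta a^2=2\rho_n^2/\gamma^2. \tag{16}$$

Split the blocks into *cells* of length $h$, with local coordinate $u\in[0,1]$. Start from the function $Kah^{-k}x^k/k!$. On a *regular* cell add $a\theta\phi_0(u)$, with $\theta$ uniform on $[-2,2]$. On a *defective* cell add $a\{\theta\phi_0(u)+\phi_1(u)\}$, with $\theta$ uniform on $[-1,1]$. The variables $\theta$ are independent. Since $ah^{-s-2}\to0$, all these functions lie in $\Sigma(s,L)$ for large $n$.

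Under the null prior all cells are regular, and $r^{(k)}\ge0$. Under the alternative prior each block is *active* with probability $\pi$. Each cell of an active block is defective with probability $\delta$, and all other cells are regular. These choices are independent.

The total length of the defective cells has mean $\pi\delta$ and variance at most $H\pi\delta=o(\pi^2\delta^2)$. Adding a polynomial of degree less than $k$ preserves $\mathcal C_k$. So each defective cell contributes at least $\gamma^2a^2h$ to the squared distance from $\mathcal C_k$. By (16), the distance exceeds $\rho_n$ with probability tending to one, uniformly over the pairs.

- **One cell**

Let $P_I^0$ and $P_I^1$ be the laws of the responses in a regular and in a defective cell $I$. Put $b_I=a^2v_I$. We claim that

$$1+\chi^2(P_I^1,P_I^0)\le\min\{e^{Ca^2n_I},\,2e^{Cb_I}\}. \tag{17}$$

The first bound follows from (10) and joint convexity.

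For the second, let $\bar u$ be the local coordinate of $\bar X_I$, and put $\theta_0=\phi_1(\bar u)$. Let $P'$ be the law obtained by adding $a(\theta+\theta_0)\phi_0$, with $\theta$ uniform on $[-1,1]$. Then $P'\le2P_I^0$. The function $\phi_1-\theta_0\phi_0$ is Lipschitz, and it vanishes at $\bar u$ because $\phi_1\phi_0=\phi_1$. Using the same $\theta$ in $P_I^1$ and $P'$, we get $1+\chi^2(P_I^1,P')\le e^{Cb_I}$. This proves (17).

Consequently $\chi^2\le Ca^2n_I$ if $b_I\le1$, and $1+\chi^2\le e^{Cb_I}$ if $b_I>1$.

- **One block**

In an active block $B$, condition on the set $T$ of defective cells with $b_I>1$. A cell with $b_I\le1$ still has the law $(1-\delta)P_I^0+\delta P_I^1$. So the law of the responses in $B$ satisfies, with respect to the null mixture,
$$1+\chi^2\le\exp\Big\{C_1\sum_{I\in T}b_I+C_1\delta^2a^2n_B\Big\}.$$

Fix $\varepsilon\in(0,1]$ with $2C_1\varepsilon\le\eta$. Call an active block *exposed* if
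$$\delta^2a^2n_B>\varepsilon\log n\qquad\text{or}\qquad\sum_{I\in T}b_I>\varepsilon\log n.$$
If every exposed block is made inactive, the whole mixture has
$$\chi^2\le\exp(H^{-1}\pi^2n^\eta)-1\to0.$$
So the total variation distance between the two original mixtures is at most $o(1)$ plus the expected number of exposed blocks.

- **Counting the exposed blocks**

At most $n\delta^2a^2/(\varepsilon\log n)$ blocks satisfy the first condition. By (16), the expected number of active ones among them is at most $Cn\rho_n^2\delta/\log n$, which tends to zero.

Any other block can be exposed only if

$$\varepsilon\log n<a^2n_B\le\varepsilon\log^7n. \tag{18}$$

In such a block, $b_I>1$ implies $n_I>a^{-2}\ge n_B/\log^7n$. By Markov's inequality and (16), the probability that the block is exposed is at most
$$\frac{C\rho_n^2}{\log n}\sum_{I\subset B,\ |I|=h}v_I\,1_{\{n_I\ge n_B/\log^7n\}}.$$

For a given block, (18) holds for $O(\log\log n)$ values of $\pi$. By Lemma 8, the last sum, added over all $h$, is $O(n_B\log\log n)$. Now add over the blocks and average over the pairs $(h,\pi)$. For every design, the average total variation distance is at most
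$$\frac{Cn\rho_n^2(\log\log n)^2}{\log^3n}+o(1)=C\lambda^2+o(1).$$

After integration over the design, some pair $(h,\pi)$ still satisfies this bound. For the two priors of that pair, the errors of any test add up to at least $1-C\lambda^2-o(1)$. ■
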